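\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\SP}{\textsc{TSt-F Shortest Path}}

\begin{document}

\title{Two-stage Shortest Paths in Series-Parallel Networks:\\ Two Logarithms per Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the two-stage shortest path problem with $K$ cost scenarios, in which arcs bought in the first stage may be left unused. In series-parallel networks the problem is known to be at least as hard as set cover. We ask how its approximability depends on the depth $h$ of the network, i.e.\ on the number of nested parallel compositions. It is shown that, for each fixed $h\geq 1$, the best ratio attainable in polynomial time is $\Theta(\log^{2h-1}K)$. The answer is the same for the expectation, the maximum and the Conditional Value at Risk at any level. The upper bound is achieved by a deterministic LP rounding algorithm, and the lower bound holds unless NP has subexponential algorithms. Under the same assumption, series-parallel networks of unbounded depth admit no $K^{c}$-approximation for some $c>0$.
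\end{abstract}

\textbf{Keywords:} two-stage problems; shortest path; series-parallel graphs; approximation algorithms; hardness of approximation

\section{Introduction}

A planner who has to connect two nodes of a network can often buy some arcs today, at known prices, and the remaining ones after one of $K$ price scenarios has been observed. Goerigk, Kasperski and Zieli\'nski~\cite{GKZ18} distinguished two versions of this problem. In the first one, every arc bought today must lie on the final path. In the second one, the planner may hedge by buying arcs that some scenarios will not use. Series-parallel networks separate the two versions. The expected cost can be minimized in polynomial time in the first version, whereas the second is hard to approximate within $\Omega(\log K)$~\cite[Theorems~13 and~14]{GKZ18}. No approximation algorithm for the second version is given there.

The hard instance of~\cite{GKZ18} is a single bundle of parallel routes. In a general series-parallel network, each route may contain bundles of its own, and so on. The number of such levels will be called the \emph{depth} of the network. This leads to the following question: \emph{what does one more level of alternatives cost in the approximation ratio?} Since a bundle encodes set cover, one might expect a factor of $\log K$ per level. We show that this is the price of the innermost level only. Each further level costs $\log^2K$, and this loss cannot be avoided. The thresholds for depths $1,2,3,\dots$ are thus $\log K,\log^3K,\log^5K,\dots$

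Several related models have been investigated. Ravi and Sinha~\cite{RS06} considered two-stage shortest paths with an uncertain destination. When each scenario simply forbids some arcs and nothing can be bought later, we get the bulk-robust path problem of Adjiashvili, Stiller and Zenklusen~\cite{ASZ15}. Kakimura, Madarasi, Matuschke and Varga~\cite{KMMV25} studied it under the name \textsc{Superset-Simultaneous-Paths} and identified hard and polynomial cases. Wu, Khodaverdian, Weitz and Yosef~\cite{WKWY19} proved that its Steiner network version in general graphs is NP-hard to approximate within $K-\epsilon$. For series-parallel networks, we are not aware of an earlier lower bound beyond that of set cover, or of an earlier polylogarithmic algorithm. Both of our bounds also apply to the bulk-robust problem.

The role of depth is well understood for \emph{single-stage} paths with scenario costs. Kasperski and Zieli\'nski~\cite{KZ09} used nested series-parallel graphs to amplify the hardness of the min-max problem. Li, Xu and Zhang~\cite{LXZ24} approximated that problem within $O(h\log K)$. For $\ell_p$ objectives with integer $p$, the algorithm of Makarychev, Ovsiankin and Tani~\cite{MOT24} was proved optimal at each depth by Carlson, Makarychev and Mosenzon~\cite{CMM25}. In these results the depth affects only the constant factor, while in our problem it determines the exponent of the logarithm. The best known example of a polylogarithmic threshold above $\log K$ is the group Steiner problem on trees, where the exponent is~2~\cite{GKR00,HK03}. Here every odd exponent occurs.

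Our proofs use a number of known ideas. The algorithm combines filtering~\cite{LV92} with the greedy covering method~\cite{C79}. Its second logarithm is of the kind that arises from bucketing in buy-at-bulk network design~\cite{CHKS10}, and the instances that force it use many scales at once, as do the hard instances of unique coverage~\cite{DFHS08}. The reduction follows the tradition of combining \textsc{Label Cover} with a combinatorial gadget~\cite{LY94,F98,HK03}. The new ingredients are a recursive family of flows that loses two logarithms at each level, and a way of turning any such family into a hardness result at the expense of one additional level.

Section~\ref{secprob} defines the problem. The algorithm is presented in Section~\ref{secalg} and the lower bounds in Section~\ref{sechard}. Section~\ref{secconcl} collects the results in a table and lists some open questions.

\section{Problem formulation}
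\label{secprob}

We are given a digraph $G=(V,A)$ with terminals $s$ and $t$, first-stage costs $\pmb{C}\in\mathbb{Q}_{\geq0}^A$, and scenarios $\pmb{c}_1,\dots,\pmb{c}_K\in\mathbb{Q}_{\geq0}^A$ with positive probabilities $p_1,\dots,p_K$. Write $[K]=\{1,\dots,K\}$ and $H_K=1+\frac12+\dots+\frac1K$. If a set $X\subseteq A$ is bought in the first stage, then the recourse cost under scenario $j$ is
$$r_j(X)=\min\{\pmb{c}_j(P\setminus X): P\text{ is an }s-t\text{ path}\}.$$
We consider the problem
$$\SP:\quad \min_{X\subseteq A}\ \pmb{C}(X)+{\bf F}[r_1(X),\dots,r_K(X)],$$
where ${\bf F}$ is the expectation ${\bf E}$, the maximum, or the Conditional Value at Risk~\cite{RU00}
$${\bf CVaR}_\alpha[\pmb{r}]=\min_{\zeta\in\mathbb{R}}\Big(\zeta+\frac{1}{1-\alpha}\sum_{j\in[K]}p_j[r_j-\zeta]^+\Big),\qquad\alpha\in[0,1).$$
This is the problem with the set $\overline{\mathcal{X}}$ in the notation of~\cite{GKZ18}. Each of the three criteria is monotone, positively homogeneous and at least ${\bf E}$. All our results hold for each of them, with constants that do not depend on $\alpha$.

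Let $\mathcal{G}_0$ be the class of directed paths. For $h\geq1$, a graph belongs to $\mathcal{G}_h$ if it is a series composition of one or more graphs, each of which is a parallel composition of one or more graphs from $\mathcal{G}_{h-1}$. Then $\mathcal{G}_0\subseteq\mathcal{G}_1\subseteq\dots$, and the union of these classes is the class of two-terminal series-parallel graphs. The \emph{depth} of $G$ is the least $h$ such that $G\in\mathcal{G}_h$. The depth and a corresponding decomposition can be read from the decomposition tree of $G$, which is computable in linear time~\cite{VTL82}. The depth differs by at most one from the order used in~\cite{MOT24,CMM25}, which counts series compositions.

\section{Approximation algorithm}
\label{secalg}

Consider the following relaxation, which is a linear program for each of the three criteria:
\begin{equation}
\label{lp}
\begin{array}{lll}
\min & \pmb{C}\pmb{x}+{\bf F}[\pmb{c}_1\pmb{y}_1,\dots,\pmb{c}_K\pmb{y}_K]\\
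& \pmb{f}_j\text{ is a unit }s-t\text{ flow} & j\in[K]\\
& \pmb{f}_j\leq\pmb{x}+\pmb{y}_j & j\in[K]\\
& \pmb{x},\pmb{y}_j\geq\pmb{0} & j\in[K].
\end{array}
\end{equation}
We will round it so that the recourse cost is controlled under each scenario separately. The components of $\pmb{x}$ are allowed to exceed~1, because the recursion rescales them.

\begin{lem}
\label{lemround}
Let $G\in\mathcal{G}_h$, $h\geq1$, and $J\subseteq[K]$. Let $\pmb{x}$ and $(\pmb{f}_j,\pmb{y}_j)_{j\in J}$ satisfy the constraints of~(\ref{lp}) for $j\in J$. Then one can find in polynomial time a set $X\subseteq A$ such that
$$\pmb{C}(X)\leq 2^{h+1}H_K^{2h-1}\,\pmb{C}\pmb{x}\qquad\text{and}\qquad r_j(X)\leq2^{h+1}\pmb{c}_j\pmb{y}_j\quad\text{for each }j\in J.$$
\end{lem}
\begin{proof}
We use induction on $h$. The parts of a series composition can be treated separately, since each of them carries a unit flow and all the costs add up. So assume that $G$ is a parallel composition of $G_1,\dots,G_m\in\mathcal{G}_{h-1}$. Put $W=\pmb{C}\pmb{x}$ and $D_j=\pmb{c}_j\pmb{y}_j$, and let $W_i$ and $D_{ij}$ be the contributions of $G_i$ to these sums. Let $z_{ij}$ be the amount of flow that $\pmb{f}_j$ sends through $G_i$. Define $z'_{ij}=z_{ij}$ if $D_{ij}\leq2D_jz_{ij}$, and $z'_{ij}=0$ otherwise. As $\sum_iz_{ij}=1$ and $\sum_iD_{ij}=D_j$, we have
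\begin{equation}
\label{eqhalf}
\sum_{i\in[m]}z'_{ij}\geq\frac12,\qquad j\in J.
\end{equation}
An \emph{offer} is a pair $(i,\theta)$ with $i\in[m]$ and $\theta\in(0,1]$. It \emph{serves} the scenarios $j$ with $z'_{ij}\geq\theta$. If $h=1$, then its \emph{price} is the first-stage cost of the set $X_{i\theta}=\{a\in G_i:x_a\geq\theta/2\}$. If $h\geq2$, then its price is $W_i/\theta$. Put $\mu=4W$ if $h=1$, and $\mu=2H_KW$ if $h\geq2$. We claim that for each nonempty $J'\subseteq J$ some offer serves $l\geq1$ scenarios of $J'$ at a price of at most $l\mu/|J'|$.

Let $h=1$. Integrate over $\theta\in(0,1]$ and sum over $i$. The prices give at most $2W$, and by~(\ref{eqhalf}) the numbers of served scenarios of $J'$ give at least $|J'|/2$. The claim follows by averaging.

Let $h\geq2$ and $Z_i=\sum_{j\in J'}z'_{ij}$. By~(\ref{eqhalf}), there is an $i$ with $Z_i>0$ and $W_i/Z_i\leq2W/|J'|$. Sort the numbers $z'_{ij}$, $j\in J'$, as $\theta_1\geq\theta_2\geq\dots$ Since they sum to $Z_i$, some index $l$ satisfies $l\theta_l\geq Z_i/H_K$. The offer $(i,\theta_l)$ serves at least $l$ scenarios of $J'$, and its price is $W_i/\theta_l\leq lH_KW_i/Z_i\leq l\mu/|J'|$. This proves the claim.

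We now repeatedly accept an offer with the smallest price per newly served scenario, until all of $J$ is served. Prices do not increase with $\theta$, so only the values $\theta=z'_{ij}$ need to be examined. A step that serves $l$ of the remaining scenarios $J'$ costs at most $\mu(H_{|J'|}-H_{|J'|-l})$. Hence the total price is at most $\mu H_K$. Assign each scenario to the first accepted offer that serves it.

If $h=1$, let $X$ be the union of the sets $X_{i\theta}$ over the accepted offers. Then $\pmb{C}(X)\leq4H_KW$. A scenario $j$ assigned to $(i,\theta)$ can use the path $G_i$. Each arc $a\in G_i\setminus X$ carries the flow $z_{ij}\geq\theta>2x_a$, so $y_{aj}\geq z_{ij}/2$. Therefore $r_j(X)\leq2D_{ij}/z_{ij}\leq4D_j$.

If $h\geq2$, then for each accepted offer $(i,\theta)$ we apply the induction hypothesis to $G_i$, the scenarios assigned to this offer, and the restrictions of $\pmb{x}/\theta$, $\pmb{f}_j/z_{ij}$ and $\pmb{y}_j/z_{ij}$ to $G_i$. The constraints hold because $z_{ij}\geq\theta$. Let $X$ be the union of the resulting sets. Then
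$$\pmb{C}(X)\leq2^hH_K^{2h-3}\cdot\mu H_K=2^{h+1}H_K^{2h-1}W,\qquad r_j(X)\leq2^hD_{ij}/z_{ij}\leq2^{h+1}D_j.$$

Different recursive calls on the same subgraph involve disjoint nonempty sets of scenarios, so each subgraph is processed at most $K$ times. In each call, $\pmb{f}_j$ and $\pmb{y}_j$ are the original vectors divided by the original flow through the subgraph, and $\pmb{x}$ has been divided by at most $h$ ratios of such flow values. The running time is thus polynomial.
\end{proof}

\begin{thm}
\label{thmalg}
In series-parallel graphs of depth $h\geq1$, \SP{} is approximable within $2^{h+1}H_K^{2h-1}$ by a deterministic algorithm whose running time is polynomial in the input size, independently of $h$.
\end{thm}
\begin{proof}
Apply Lemma~\ref{lemround} to an optimal solution of~(\ref{lp}) with $J=[K]$, and use the monotonicity and homogeneity of ${\bf F}$.
\end{proof}

\section{Hardness of approximation}
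\label{sechard}

For $h\geq2$ the algorithm loses one logarithm in choosing the threshold $\theta$ and another one in covering the scenarios. We first construct a combinatorial object in which both losses occur at every level. We then use it as the skeleton of a reduction.

\subsection{Flow systems with a large gap}

A \emph{flow system} $(T,\Phi)$ consists of a series-parallel graph $T$ with arc set $E$ and a nonempty family $\Phi$ of unit $s-t$ flows in $T$. A vector $\pmb{b}\in\mathbb{R}^E_{\geq0}$ \emph{supports} a flow $\pmb{f}$ if the set $\{e\in E:b_ef_e\geq1\}$ contains an $s-t$ path. So an arc with a small flow needs a large value of $b_e$. The system \emph{has gap} $g$ if no vector whose average component is less than $g$ supports all the flows in $\Phi$.

\begin{lem}
\label{lemsys}
Let $k\geq8$ and $d\geq0$ be integers, and put $L=2^{5kd}$. There is a flow system with $T\in\mathcal{G}_d$, $|E|\leq L$ and $|\Phi|\leq L^2+1$, which has gap $g=(k/4)^{2d}$. It can be found deterministically in time $2^{{\rm poly}(L)}$. Moreover, a randomized algorithm outputs in time ${\rm poly}(L)$ a system with these size and depth bounds, which has gap $g$ with probability at least $1/2$.
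\end{lem}
\begin{proof}
Put $M=2^k$, $m=2kM$ and $R=24k4^k$. For $u\in\mathbb{Z}_M$, let $\langle u\rangle$ be its representative in $[M]$. We define graphs $T_d$, together with a random unit flow in each of them. The graph $T_0$ is a single arc carrying the flow~1. The graph $T_d$ is a series composition of $R$ \emph{bundles}. Each bundle is a parallel composition of $m$ copies of $T_{d-1}$, indexed by $(i,u)\in[2k]\times\mathbb{Z}_M$. Independently in each bundle, choose a $k$-element set $I\subseteq[2k]$ and a shift $u_0\in\mathbb{Z}_M$, uniformly and independently, and put
$$z_{iu}=\frac{1}{kH_M\langle u-u_0\rangle}\quad\text{if }i\in I,\qquad z_{iu}=0\quad\text{otherwise}.$$
These numbers sum to~1. The copy $(i,u)$ carries an independent random flow of $T_{d-1}$ multiplied by $z_{iu}$. Clearly, $T_d\in\mathcal{G}_d$, and $T_d$ has $(Rm)^d=(48k^28^k)^d\leq L$ arcs.

Let $g_d=(kH_M/8)^d$. Since $H_M\geq k/2$, we have $g_d\geq g$. We show by induction on $d$ that a vector $\pmb{b}$ with average less than $g_d$ supports the random flow with probability at most $1/(2m)$. For $d=0$ this probability is~0.

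Let $d\geq1$. In at least $R/2$ bundles the average of $\pmb{b}$ is less than $2g_d$. Fix such a bundle, and let $\bar b_{iu}$ be the average of $\pmb{b}$ in the copy $(i,u)$. Call this copy \emph{rich} if $\bar b_{iu}\geq g_{d-1}kH_M\langle u-u_0\rangle$. This event depends only on $u_0$. As $\langle u-u_0\rangle$ is uniform on $[M]$, the expected number of rich copies is at most
$$\sum_{i,u}\frac{\bar b_{iu}}{g_{d-1}kH_MM}<\frac{2kM\cdot2g_d}{g_{d-1}kH_MM}=\frac k2.$$
So, with probability at least $1/2$, there are fewer than $k$ rich copies. In that case at least $k$ indices $i$ have no rich copy, and $I$ consists of such indices with probability at least $\binom{2k}{k}^{-1}\geq4^{-k}$. If this happens, then $z_{iu}\bar b_{iu}<g_{d-1}$ for all $(i,u)$. Apply the induction hypothesis to the vector $z_{iu}\pmb{b}$ in each copy. By the union bound, with probability at least $1/2$ no copy can be crossed along arcs with $b_ef_e\geq1$. Altogether, the bundle cannot be crossed with probability at least $4^{-k-1}$. The bundles are independent, so $\pmb{b}$ supports the flow with probability at most
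$$(1-4^{-k-1})^{R/2}\leq{\rm e}^{-3k}\leq\frac{1}{4k2^k}=\frac{1}{2m}.$$
This completes the induction.

Let $T=T_d$. The random flow takes at most $M^d\leq|E|$ different positive values. Round each $b_e$ down to the nearest number that is either~0 or the reciprocal of one of these values. This does not increase the average and does not change which flows are supported. There are at most $(|E|+1)^{|E|}\leq2^{|E|^2}$ rounded vectors. Let $\Phi$ consist of $|E|^2+1$ independent samples of the random flow. A fixed vector with average less than $g$ supports all of them with probability at most $2^{-|E|^2-1}$. Hence $(T,\Phi)$ has gap $g$ with probability at least $1/2$. The deterministic algorithm tests all possible outcomes of the sampling against all rounded vectors.
\end{proof}

\subsection{The reduction}
\label{secred}

An instance of \textsc{Label Cover} consists of a bipartite multigraph $(V_1,V_2,\mathcal{D})$ without isolated nodes, label sets $\Sigma$ and $\Lambda$, and a possibly partial map $\pi_\tau:\Sigma\to\Lambda$ for each edge $\tau\in\mathcal{D}$. A labeling gives a label $\sigma_v\in\Sigma$ to each $v\in V_1$ and a label $\lambda_w\in\Lambda$ to each $w\in V_2$. It satisfies an edge $\tau$ joining $v$ and $w$ if $\pi_\tau(\sigma_v)=\lambda_w$. The \emph{value} of the instance is the largest fraction of edges satisfied by a labeling.

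The input of the reduction is a flow system $(T,\Phi)$, a \textsc{Label Cover} instance, a \textsc{Set Cover} instance $(U,\mathcal{S})$, and numbers $g,Q\geq1$. Let $q$ be the least prime greater than $\max\{4|U||E|,|\Lambda|\}$, and regard $\Lambda$ as a subset of the field $\mathbb{F}_q$. We fix the following maps:
\begin{itemize}
\item A map $\varphi:\mathbb{F}_q\to U$, under which each element has at least $q/(2|U|)$ preimages.
\item For each $\pmb{f}\in\Phi$, a map $\psi_{\pmb{f}}$ from $\mathbb{F}_q$ to the $s-t$ paths of $T$, such that each arc $e$ lies on $\psi_{\pmb{f}}(\xi)$ for at most $2qf_e$ arguments $\xi$. To obtain it, decompose $\pmb{f}$ into at most $|E|$ paths, and use a path of weight $\beta$ at most $\lfloor2q\beta\rfloor$ times. These bounds sum to at least $2q-|E|\geq q$.
\end{itemize}

We build $G$ by replacing each arc $e$ of $T$ with a series composition of \emph{boxes} $(e,v,i)$, where $v\in V_1$ and $i\in\mathbb{F}_q$. The box $(e,v,i)$ is a parallel composition of \emph{links} $(e,v,i,\sigma,S)$, where $\sigma\in\Sigma$ and $S\in\mathcal{S}$. The \emph{weight} of such a link is the degree $\deg(v)$ of $v$. There is one scenario for each tuple
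$$(\pmb{f},w,\xi_1,\xi_2,\eta_1,\eta_2)\in\Phi\times V_2\times\mathbb{F}_q^4,$$
so $K=|\Phi||V_2|q^4$. The scenario determines the label sets and the elements
$$\Omega_e=\{\lambda\in\Lambda:e\in\psi_{\pmb{f}}(\xi_1\lambda+\xi_2)\},\quad e\in E,\qquad\qquad u_i=\varphi(\eta_1i+\eta_2),\quad i\in\mathbb{F}_q.$$
The link $(e,v,i,\sigma,S)$ is \emph{open} under this scenario if $u_i\in S$ and, for every edge $\tau$ joining $v$ and $w$, the label $\pi_\tau(\sigma)$ is defined and belongs to $\Omega_e$. A set $Y$ of links is \emph{feasible} if, under each scenario, the open links of $Y$ contain an $s-t$ path. Put $\omega=q|E||\mathcal{D}|$.

\begin{lem}
\label{lemyes}
If the \textsc{Label Cover} instance has value~1 and $U$ has a cover $\mathcal{S}'$ of size at most $\kappa$, then there is a feasible set of weight at most $\kappa\omega$.
\end{lem}
\begin{proof}
Fix a labeling that satisfies all edges, and let $Y$ contain the links $(e,v,i,\sigma_v,S)$ with $S\in\mathcal{S}'$. Its weight is at most $|E|q\kappa\sum_v\deg(v)=\kappa\omega$. Given a scenario, consider the path $\psi_{\pmb{f}}(\xi_1\lambda_w+\xi_2)$ of $T$. Each arc $e$ of this path has $\lambda_w\in\Omega_e$. So each box $(e,v,i)$ contains an open link of $Y$, namely any link whose set $S\in\mathcal{S}'$ contains $u_i$.
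\end{proof}

\begin{lem}
\label{lemno}
Assume that $(T,\Phi)$ has gap $g$, the \textsc{Label Cover} instance has value at most $\epsilon<1/(g|E|^2)$, and every cover of $U$ has at least $Q$ sets. Then every feasible set has weight at least $Qg\omega/64$.
\end{lem}
\begin{proof}
Put $Z=Qg|E|/64$, and let $Y$ be a set of links of weight less than $Qg\omega/64=Zq|\mathcal{D}|$. We will choose, one component after another, a scenario under which $Y$ fails.

\emph{Choice of $w$.} Call $v\in V_1$ \emph{light} if the boxes $(\cdot,v,\cdot)$ contain at most $4Zq$ links of $Y$ in total. Call an edge light if its end in $V_1$ is light. By the bound on the weight, fewer than $|\mathcal{D}|/4$ edges are not light. Call $w\in V_2$ \emph{good} if at least half of its edges are light. Then at least $|\mathcal{D}|/2$ edges end in good nodes. For an edge $\tau$ with end $v\in V_1$, define
$$n_{\tau e}(\lambda)=\frac1q\,\big|\{(i,\sigma,S):(e,v,i,\sigma,S)\in Y,\ \pi_\tau(\sigma)=\lambda\}\big|.$$
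For a good node $w$, let $m_{we}(\lambda)$ be the average of $n_{\tau e}(\lambda)$ over the light edges $\tau$ at $w$, and let $m_w(\lambda)=\sum_em_{we}(\lambda)$. Note that $\sum_\lambda m_w(\lambda)\leq4Z$.

Label each light node $v$ at random. Each link $(\cdot,v,\cdot,\sigma,\cdot)$ of $Y$ contributes probability $1/(4Zq)$ to its label $\sigma$, and the remaining probability is assigned arbitrarily. Give each good node $w$ a label that maximizes $m_w$, and label the other nodes arbitrarily. The expected fraction of satisfied edges among those at a good node $w$ is at least $\frac12\max_\lambda m_w(\lambda)/(4Z)$. Since the value is at most $\epsilon$, some good node $w$ satisfies
\begin{equation}
\label{eqspread}
m_w(\lambda)\leq16Z\epsilon\qquad\text{for all }\lambda\in\Lambda.
\end{equation}
We fix this node.

\emph{Choice of $\pmb{f}$.} Put $t_e=\sum_\lambda m_{we}(\lambda)$ and $b_e=8t_e/Q$. The average of $\pmb{b}$ is at most $32Z/(Q|E|)=g/2$. So $\pmb{b}$ does not support some flow $\pmb{f}\in\Phi$, which we fix. This means that the set $E'=\{e\in E:t_ef_e<Q/8\}$ meets every $s-t$ path of $T$.

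\emph{Choice of $\xi_1,\xi_2$.} Choose this pair uniformly at random, and let $e\in E'$. The events $\lambda\in\Omega_e$, $\lambda\in\Lambda$, are pairwise independent, and each has probability at most $2f_e$. Hence the sum $\sum_{\lambda\in\Omega_e}m_{we}(\lambda)$ has mean at most $2f_et_e<Q/4$. By~(\ref{eqspread}), its variance is at most
$$2f_e\sum_\lambda m_{we}(\lambda)^2\leq2f_et_e\cdot16Z\epsilon\leq4QZ\epsilon.$$
By Chebyshev's inequality, the sum reaches $Q/2$ with probability at most $64Z\epsilon/Q=g|E|\epsilon<1/|E|$. We can thus fix $\xi_1,\xi_2$ so that the sum is less than $Q/2$ for all $e\in E'$.

\emph{Choice of $\eta_1,\eta_2$.} Let $e\in E'$. By the definition of $m_{we}$, some edge $\tau$ joining $w$ to a node $v$ satisfies $\sum_{\lambda\in\Omega_e}n_{\tau e}(\lambda)<Q/2$. So, for at least $q/2$ indices $i$, the box $(e,v,i)$ contains fewer than $Q$ links of $Y$ with $\pi_\tau(\sigma)\in\Omega_e$. For each such $i$, the sets $S$ of these links miss some element $u_i^*\in U$. If $u_i=u_i^*$, then the box contains no open link of $Y$.

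Choose $\eta_1,\eta_2$ uniformly at random. The events $u_i=u_i^*$ are pairwise independent, and each has probability at least $1/(2|U|)$. The number of those that occur has mean at least $q/(4|U|)>|E|$, and its variance is at most its mean. By Chebyshev's inequality, none of them occurs with probability less than $1/|E|$. We can thus fix $\eta_1,\eta_2$ so that every $e\in E'$ has a box with no open link of $Y$.

Every $s-t$ path of $G$ passes through all the boxes of some $e\in E'$. In consequence, $Y$ is not feasible.
\end{proof}

It remains to introduce the two stages, which we do as in~\cite[Theorem~13]{GKZ18}. Let all scenarios have probability $1/K$, and put $\Delta=\lceil KQg\omega\rceil$. Each link becomes a path of two arcs. The first arc costs the weight of the link in the first stage, and $\Delta$ under every scenario. The second arc costs $\Delta$ in the first stage, 0 under the scenarios in which the link is open, and $\Delta$ under the other scenarios. Each arc of $T$ has been replaced with a graph from $\mathcal{G}_1$, so $T\in\mathcal{G}_d$ implies $G\in\mathcal{G}_{d+1}$.

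\begin{cor}
\label{corgap}
The optimal value of the resulting instance of \SP{} is at most $\kappa\omega$ under the assumptions of Lemma~\ref{lemyes}, and at least $Qg\omega/64$ under the assumptions of Lemma~\ref{lemno}.
\end{cor}
\begin{proof}
Buying the first arcs of a feasible set of links makes all recourse costs zero. Conversely, a solution of value less than $Qg\omega/64$ never pays $\Delta$, because ${\bf F}\geq{\bf E}$. So the links whose first arcs it buys form a feasible set, whose weight is at most the value of the solution.
\end{proof}

\subsection{Lower bounds}

We will use three known reductions from \textsc{3-Sat}, in which $n$ denotes the size of the formula.
\begin{enumerate}
\item[(R1)] (\cite{RS97,DS14}) There are a constant $c_0>0$ and a polynomial reduction that outputs a \textsc{Set Cover} instance $(U,\mathcal{S})$ with $|U|\geq n$ and an integer $\kappa\geq1$. If the formula is satisfiable, then some cover has at most $\kappa$ sets. Otherwise, every cover has at least $c_0\kappa\ln n$ sets.
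\item[(R2)] (\cite{MR10}) For every $\epsilon=\epsilon(n)\in(0,1/2]$, there is a reduction that outputs a \textsc{Label Cover} instance with $|\mathcal{D}|\leq n^{1+o(1)}{\rm poly}(1/\epsilon)$, $|\Lambda|\leq{\rm poly}(1/\epsilon)$ and $\log|\Sigma|\leq{\rm poly}(1/\epsilon)$. The value is~1 if the formula is satisfiable, and at most $\epsilon$ otherwise. The running time is at most ${\rm poly}(n)\,2^{{\rm poly}(1/\epsilon)}$.
\item[(R3)] (\cite{ALMSS98,R98}) The same gap in the value can be obtained with $|\Sigma|,|\Lambda|\leq{\rm poly}(1/\epsilon)$, and with $|\mathcal{D}|$ and the running time bounded by $n^{O(\log(1/\epsilon))}$.
\end{enumerate}
The assumption of the next theorem is implied by the Exponential Time Hypothesis.

\begin{thm}
\label{thmK}
Assume that ${\rm NP}\not\subseteq\bigcap_{\delta>0}{\rm DTIME}(2^{n^\delta})$. Then there are positive constants $c,c_1,c_2,\dots$ such that no polynomial algorithm approximates \SP{}, for all sufficiently large $K$, within
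\begin{itemize}
\item $c_h\ln^{2h-1}K$ in series-parallel graphs of depth at most $h$, for any fixed $h\geq1$;
\item $K^c$ in series-parallel graphs of unbounded depth.
\end{itemize}
\end{thm}
\begin{proof}
By the assumption, there is a $\delta>0$ such that \textsc{3-Sat} cannot be solved in time $O(2^{n^\delta})$. Let $\gamma\in(0,1)$ be a small constant, and consider a formula of large size $n$. We take the deterministic flow system of Lemma~\ref{lemsys} with
$$k=\Big\lfloor\frac{\gamma\log_2n}{5h}\Big\rfloor,\ d=h-1\quad\text{(first case)},\qquad k=8,\ d=\Big\lfloor\frac{\gamma\log_2n}{40}\Big\rfloor\quad\text{(second case)}.$$
In both cases $g,|E|\leq L\leq n^\gamma$. Apply (R1) and put $Q=\lceil c_0\kappa\ln n\rceil$. Apply (R2) with $\epsilon=n^{-3\gamma}/2<1/(g|E|^2)$, and build the instance of Section~\ref{secred}.

The numbers $|\Phi|$, $|V_2|$ and $q$ are polynomial in $n$, so $n\leq K\leq n^{O(1)}$. The whole construction takes time $2^{n^{O(\gamma)}}$. The constants hidden in both exponents are absolute, so we can fix $\gamma$ for which this time is at most $2^{n^{\delta/2}}$. By Corollary~\ref{corgap}, an approximation algorithm with a ratio smaller than $\Gamma=c_0g\ln n/64$ decides whether the formula is satisfiable. If this algorithm is polynomial, then the total time is $2^{O(n^{\delta/2})}$, a contradiction.

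In the first case $G\in\mathcal{G}_h$ and $g=(k/4)^{2h-2}$, so $\Gamma=\Omega(\log^{2h-1}n)=\Omega(\log^{2h-1}K)$. In the second case $g=4^d\geq n^{\gamma/20}/4$, so $\Gamma=K^{\Omega(1)}$.
\end{proof}

Together with Theorem~\ref{thmalg}, this answers our question.

\begin{cor}
Under the assumption of Theorem~\ref{thmK}, for each fixed $h\geq1$, the best polynomial-time approximation ratio for \SP{} in series-parallel graphs of depth $h$ is $\Theta(\log^{2h-1}K)$.
\end{cor}

The graphs in the proof of Theorem~\ref{thmK} are much larger than $K$. The exponent $2h-1$ remains optimal when the ratio is measured against $N=|A|+K$.

\begin{thm}
\label{thmN}
Assume that ${\rm NP}\not\subseteq{\rm BPTIME}(n^{{\rm polylog}\,n})$, and let $\delta>0$. Then \SP{} is not approximable within $\log^{2h-1-\delta}N$ in series-parallel graphs of depth at most $h$, for any fixed $h\geq1$. It is not approximable within $2^{\log^{1-\delta}N}$ in series-parallel graphs of unbounded depth.
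\end{thm}
\begin{proof}
Let $\ell=\lceil\log_2n\rceil^\nu$ for a large integer constant $\nu$. Use the randomized algorithm of Lemma~\ref{lemsys} with $k=\lfloor\ell/(5h)\rfloor$, $d=h-1$ in the first case, and with $k=8$, $d=\lfloor\ell/40\rfloor$ in the second case. Then $g,|E|\leq2^\ell$. Apply (R3) with $\epsilon=2^{-3\ell-1}$. Apply (R1) to the formula padded to size $2^\ell$, which gives $Q=\Omega(\kappa\ell)$. The instance of Section~\ref{secred} is built in time $n^{O(\ell)}$, so $\log N=O(\ell^{1+1/\nu})$.

If the formula is satisfiable, then the optimal value is always at most $\kappa\omega$. Otherwise, with probability at least $1/2$, it is at least $\Gamma\kappa\omega$, where $\Gamma=\Omega(\ell^{2h-1})$ in the first case and $\Gamma=2^{\Omega(\ell)}$ in the second case. For sufficiently large $\nu$ and $n$, these values of $\Gamma$ exceed the stated ratios. An approximation algorithm would then give a quasi-polynomial algorithm for \textsc{3-Sat} with one-sided error.
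\end{proof}

Finally, the analysis of the relaxation is tight without any complexity assumption.

\begin{thm}
\label{thmlp}
For each fixed $h\geq1$, the integrality gap of~(\ref{lp}) is $\Omega(\log^{2h-1}N)$ on an infinite family of instances of depth at most $h$.
\end{thm}
\begin{proof}
Take the flow system of Lemma~\ref{lemsys} with $d=h-1$ and any $k\geq8$. Let $U=\mathbb{F}_2^k\setminus\{0\}$, and let $\mathcal{S}$ contain the set $\{u\in U:a\cdot u=1\}$ for each $a\in U$. Each element lies in exactly $2^{k-1}$ sets. Every cover has at least $Q=k$ sets, since fewer than $k$ linear forms have a common nonzero root.

Choose a prime $q'\in(4L^6,8L^6]$ and let $V_1=V_2=\Sigma=\Lambda=\mathbb{F}_{q'}$. Join each $v\in V_1$ to each $w\in V_2$ by one edge with the map $\sigma\mapsto\sigma+vw$. For any labeling and $v\neq v'$, the equation $\sigma_v+vw=\sigma_{v'}+v'w$ has only one solution $w$. So the satisfied edges form a graph without 4-cycles, which has at most $2(q')^{3/2}$ edges. The value is thus at most $2/\sqrt{q'}<L^{-3}$. By Corollary~\ref{corgap}, the optimal value of the two-stage instance is at least $kg\omega/64$.

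Now put $x_a=2^{1-k}/q'$ on the first arc of each link, and $x_a=0$ on the second arc. Then $\pmb{C}\pmb{x}<2\omega$. Given a scenario $j$, send for each $\lambda\in\Lambda$ the amount $1/q'$ along the path $\psi_{\pmb{f}}(\xi_1\lambda+\xi_2)$. In a box $(e,v,i)$, split this amount evenly among the $2^{k-1}$ links with $\sigma=\lambda-vw$ and $u_i\in S$. These links are open, and different labels $\lambda$ use different links. Hence the flow on the first arcs is at most $\pmb{x}$, and the flow on the second arcs can be put into $\pmb{y}_j$ at no cost. The integrality gap is therefore at least $kg/128=\Omega(k^{2h-1})$, while $\log N=O(hk)$.
\end{proof}

\section{Conclusions}
\label{secconcl}

We have determined, up to a constant factor, the approximability of the two-stage shortest path problem with redundant arcs in series-parallel graphs of each fixed depth. The threshold depends on the depth, but not on the attitude to risk. Table~\ref{tab} compares the bounds.

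\begin{table}[ht]
\centering
\small
\caption{Approximability of \SP{} in series-parallel graphs, for the expectation, the maximum and ${\bf CVaR}_\alpha$. The assumptions are those of Theorems~\ref{thmK} and~\ref{thmN}.}
\label{tab}
\begin{tabular}{l|llll}
Depth & Lower bound in~\cite{GKZ18} & Lower bound in $K$ & Lower bound in $N$ & Upper bound\\
\hline
$1$ & $\Omega(\log K)$ & $\Omega(\log K)$ & $\log^{1-\delta}N$ & $4H_K$\\
$2$ & $\Omega(\log K)$ & $\Omega(\log^3K)$ & $\log^{3-\delta}N$ & $8H_K^3$\\
fixed $h$ & $\Omega(\log K)$ & $\Omega(\log^{2h-1}K)$ & $\log^{2h-1-\delta}N$ & $2^{h+1}H_K^{2h-1}$\\
unbounded & $\Omega(\log K)$ & $K^c$ & $2^{\log^{1-\delta}N}$ &
\end{tabular}
\end{table}

Lemmas~\ref{lemyes} and~\ref{lemno} concern the bulk-robust path problem itself. Conversely, the two-arc gadget with a sufficiently large $\Delta$ reduces that problem to ours without changing the depth. So the thresholds carry over to it. They also hold for undirected two-terminal series-parallel graphs, in which every simple $s-t$ path follows the natural orientation.

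Some questions remain. Theorem~\ref{thmK} relies on \textsc{Label Cover} with polynomially small soundness, and we do not know whether the same bound follows from ${\rm P}\neq{\rm NP}$ alone. The leading constant for $h\geq2$ is not determined. For unbounded depth, it would be interesting to know whether the ratio $K^{1-\delta}$ is attainable for some $\delta>0$.

\end{document}
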